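# FreezeX: How Many Federated ERM Problems Is an X-Risk Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

An X-risk $\mathbb E_{z\sim P}f(\mathbb E_{z'\sim Q}\,\ell(h(z),h(z')))$ couples data held by different clients. The active–passive decomposition of FeDXL (Guo et al., 2023) suspends this coupling: while the passive part is frozen, what remains is ordinary empirical risk minimization (ERM). We ask how many ERM problems must be solved to come within $\epsilon$ of the best model in a class, and which property of the outer function $f$ decides this number.

For the 0–1 pairwise loss we answer the question for every nondecreasing $f$ that is continuous at zero, up to a squared logarithm and a constant factor in $\epsilon$. The answer is an explicit interval-packing number of $f$. An algorithm with frozen passive parts attains it, and no choice of per-example losses does better. The worst case is $\tilde\Theta(\epsilon^{-1/3})$ problems for monotone $f$, $\tilde\Theta(\epsilon^{-1/4})$ for Lipschitz $f$, and $\tilde\Theta(\epsilon^{-1/6})$ for Lipschitz smooth $f$. Partial AUC needs only polylogarithmically many. The average miss rate at $m$ equally spaced false positive rates needs $\tilde\Theta(1+\min\{m,(m\epsilon)^{-1/2}\})$.

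## 1 Introduction

We study the following ranking objective in federated learning (FL):

$$
F(h)=\mathbb E_{z\sim P}\,f\Big(\mathbb E_{z'\sim Q}\,\mathbb I[h(z')>h(z)]\Big),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}F(h). \tag{1}
$$

Here $P$ and $Q$ are the distributions of positive and negative data, each an average over clients. The set $\mathcal H$ is a class of scoring models, $f$ is nondecreasing, and ties are broken at random.

For $f(u)=u$, the objective is one minus the AUC. Nonlinear choices give other common criteria:

- $f(u)=\min(u,\alpha)$ gives one-way partial AUC.
- $f(u)=\lambda\log(1+(e^{1/\lambda}-1)u)$ gives the KL form of partial AUC (Zhu et al., 2022), with the 0–1 loss in place of its surrogate.
- $f(u)=u^p$ gives the $p$-norm push (Rudin, 2009), after exchanging the two classes.
- A staircase gives the average miss rate at prescribed false positive rates.

Guo et al. (2023) optimize smooth versions of (1) by pairing *active* scores, computed locally, with *passive* scores merged from the previous round. Their analysis keeps the passive scores fresh. It reaches an $\epsilon$-stationary point after $O(\epsilon^{-3})$ merges for linear $f$ and $O(\sqrt M\epsilon^{-3})$ merges for nonlinear $f$, where $M$ is the largest number of positives on a client.

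Their decomposition also makes sense at the opposite extreme. With the passive scores frozen, each example has its own loss, so any federated ERM solver can be run to completion before the next merge. This raises our question. **How many complete ERM runs does an X-risk require, and what does a nonlinear $f$ cost?**

The known approach is to trace the whole optimal ROC curve with cost-sensitive classifiers, which takes about $\epsilon^{-1/2}$ runs. We show that this exponent is never optimal.

The cost comes from a mismatch. A frozen loss rewards a model for crossing a tangent of the current ROC curve anywhere, while the X-risk rewards improvement only at rates where $f$ increases. The two disagree on intervals where $f$ increases almost only near the endpoints. We call such intervals *hollow*, and we prove that counting them determines the number of runs.

Our contributions are the following.

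- We define the hollowness number $K_f(\epsilon)$ and give an algorithm, FreezeX, that reaches $\mathrm{OPT}+16\epsilon$ with $\tilde O(1+K_f(\epsilon))$ runs and merges. It needs no convexity or smoothness of the model and no similarity between clients.
- We prove that, for each $f$, an algorithm making at most $K_f(\epsilon)/4$ runs can be forced to have excess risk $\epsilon/8$. The algorithm may know the data distribution and may combine the trained models arbitrarily.
- We compute $K_f$ for several families of outer functions and obtain the rates in Table 1.

## 2 Related Work

**FL for X-risks.** The active–passive decomposition is due to Guo et al. (2023). Vangapally et al. (2026) extend it to cyclic participation, and obtain $\tilde O(\epsilon^{-1/2})$ rounds for linear $f$ under a Polyak–Łojasiewicz condition. These works count gradient steps and communication rounds for a smooth surrogate. We count complete ERM runs for the ranking criterion itself, so the two kinds of bounds are not directly comparable.

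**Reductions from ranking.** Kotłowski et al. (2011) and Agarwal (2014) bound AUC regret by the regret of a per-example loss. Their comparator is the Bayes-optimal scorer, so their bounds need not vanish for a misspecified class. Ailon and Mohri (2008) reduce ranking to classification of pairs, which keeps the coupling between clients.

**Combining cost-sensitive classifiers.** Clémençon and Vayatis (2010) build a scorer by overlaying classifiers along the ROC curve. The sandwich algorithm (Rote, 1992) approximates a convex curve with $O(\epsilon^{-1/2})$ tangents. Gibbs and Tibshirani (2025) combine classifiers trained on a grid of costs into an omnipredictor in the sense of Gopalan et al. (2022).

The closest framework to ours is that of Narasimhan et al. (2022). They optimize functions of a confusion matrix with a cost-sensitive learner, using Frank–Wolfe, ellipsoid and related methods. Their bounds for convex metrics are polynomial in $1/\epsilon$ or in the dimension of the matrix, whereas (1) depends on a whole curve. We know of no earlier work that determines the number of runs as a function of $f$.

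**Tools from elsewhere.** We use the ROC convex hull (Provost and Fawcett, 2001) and the Neyman–Pearson combination of classifiers (Barreno et al., 2007). Our frozen losses are mixtures of cost-sensitive losses (Schervish, 1989). For linear $f$, their weights are the classifier-dependent weights that Hand (2009) identified in the AUC. Lemma B.3 is a Frank–Wolfe gap bound, and Theorem 3.4 resembles the sparsity lower bound for that method (Jaggi, 2013).

**Table 1.** ERM runs for excess risk $O(\epsilon)$. Tildes hide powers of the logarithm $L$ in (3). The first two rows show what the cited methods give when carried over to (1); those papers do not state them in this form.

| Method | Outer function | Runs |
|---|---|---|
| Grid of costs (Gibbs and Tibshirani, 2025) | Lipschitz | $\tilde O(\epsilon^{-1})$ |
| Adaptive tangents (Rote, 1992) | Monotone | $\tilde O(\epsilon^{-1/2})$ |
| This work | Any given monotone $f$ | $\tilde\Theta(1+K_f)$ |
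| This work | Monotone, worst case | $\tilde\Theta(\epsilon^{-1/3})$ |
| This work | Lipschitz, worst case | $\tilde\Theta(\epsilon^{-1/4})$ |
| This work | Lipschitz and smooth, worst case | $\tilde\Theta(\epsilon^{-1/6})$ |
| This work | Lipschitz and concave or convex | $\tilde O(1)$ |

## 3 FreezeX for X-Risk Optimization

The distributions $P,Q$ are arbitrary and may be empirical. To handle ties, let $\xi$ be uniform on $[0,1]$ and define the rank

$$W_h(z,\xi)=Q(h>h(z))+\xi\,Q(h=h(z)).$$

Then $F(h)=\mathbb E_{z\sim P,\xi}f(W_h)$. Under $Q$ the rank is uniform, so $\phi_h(u)=\Pr_{z\sim P,\xi}(W_h>u)$ is the miss rate of $h$ at false positive rate $u$. Writing $f(u)=\mu([0,u))$ for a measure $\mu$, we have

$$F(h)=\int\phi_h\,d\mu .$$

A *test* of $h$ is an event $\{h\in B\}$, where $B\subseteq\mathbb R$ is closed upward. Its *point* is $(Q(h\in B),P(h\notin B))$.

### 3.1 ERM runs and the hollowness number

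**Assumption 3.1.**

- $f(u)=\mu([0,u))$ for a measure $\mu$ on $(0,1)$ of mass at most one.
- If $h\in\mathcal H$ and $\psi$ is nondecreasing, then $\psi\circ h\in\mathcal H$.
- A *run* takes bounded losses $\ell_+,\ell_-:\mathbb R\to\mathbb R$ and a tolerance $\delta>0$. It returns some $h\in\mathcal H$ that minimizes $\mathbb E_P\ell_+(h)+\mathbb E_Q\ell_-(h)$ to within $\delta$.

The second condition amounts to appending a monotone calibration layer to the model. The objective of a run is an average of local objectives, so it is a standard FL problem.

An algorithm may choose its runs adaptively, and may inspect the joint distribution of the returned scores under $P$ and $Q$. Its output $\hat h$ is any function, possibly randomized, of the returned scores.

**Definition 3.2.** For an interval $I=[a,b]\subseteq[0,1]$ with $a<b$, define its tent and its tent mass by

$$d_I(u)=\big(\min\{u-a,\,b-u\}\big)_+,\qquad A(I)=\int d_I\,d\mu .$$

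The interval is *$\epsilon$-significant* if $A(I)\ge\epsilon b$. It is *$k$-hollow* if cutting the tent at $1/k$ of its height keeps at least half of the tent mass:

$$\int\min\Big\{d_I,\frac{|I|}{2k}\Big\}\,d\mu\ \ge\ \frac12A(I). \tag{2}$$

The *hollowness number* $K_f(\epsilon)$ is the largest integer $k\ge0$ for which there are $k$ pairwise disjoint intervals that are $k$-hollow and $\epsilon$-significant.

This number is finite, by Corollary 4.1(a).

### 3.2 FreezeX for a general outer function

Fix $\epsilon\in(0,1/2]$ and $\tau\in(0,1/2]$ with $f(\tau)\le\epsilon$. For 1-Lipschitz $f$ one can take $\tau=\epsilon$. Set

$$\eta=\epsilon\tau,\qquad \delta=\epsilon\eta/2,\qquad L=\lceil\log_2(2/\eta)\rceil,\qquad k=K_f(\epsilon)+1. \tag{3}$$

**The passive part.** The server stores points of tests found so far. Their lower convex hull is the passive curve $\phi_t$. Let $s_t(u)$ be minus its right derivative at $u$.

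**Pins.** By Lemma B.1, some set $\mathcal C\subseteq[0,1]$ of at most $k+1$ points contains $0$ and $1$ and meets every $k$-hollow $\epsilon$-significant interval. Define the pins and the unpinned rates by

$$\Pi=\big(\{\tau\}\cup\mathcal C\cup\{c\pm2^i\eta:c\in\mathcal C,\ i=0,1,\dots\}\big)\cap[\tau,1],$$

$$U=\{u\in[\tau,1]:\operatorname{dist}(u,\Pi)>\eta\}.$$

There are $O(kL)$ pins, and they do not depend on the data. The algorithm first makes the passive curve nearly optimal at each pin.

**Frozen losses.** Each later run uses

$$\ell_+^t(a)=\int_U\mathbb I[a<s_t(u)]\,d\mu(u),\qquad \ell_-^t(b)=\int_U s_t(u)\,\mathbb I[b\ge s_t(u)]\,d\mu(u). \tag{4}$$

Apart from the restriction to $U$, this is the decomposition of FeDXL2 applied to the 0–1 loss. To see this, give a passive example of rank $u$ the score $s_t(u)$. Passive negatives have uniform rank, and passive positives have rank density $s_t$. Then $\ell_+^t(a)$ is $f$ applied to the fraction of passive negatives above the active score $a$. Likewise, $\ell_-^t(b)$ counts passive positives below the active score $b$, each with the passive weight $f'(u)$.

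**Algorithm 1: FreezeX**

*On the server:*

1. Store $(0,1)$ and $(1,0)$.
2. For each pin, carry out the bisection of Lemma B.2 and store its two final points.
3. For $t=0,\dots,13kL^2-1$:
   - Broadcast the passive curve $\phi_t$.
   - Obtain $h_t$ from a run with losses (4) and tolerance $\delta$.
   - Merge the clients' counts to obtain the point $(u',v')$ of $\{h_t\ge s\}$ for each value $s$ of $s_t$.
   - Round each $v'$ up to a multiple of $\epsilon$ and store the rounded points.
4. Assemble one scorer $\hat h$ from the tests at the vertices of the final curve (Lemma B.5).

*On each client:*

1. Take part in each run, using local data and the broadcast losses.
2. After the run, report the local fractions of positives and negatives in each score bin.

**Theorem 3.3.** Under Assumption 3.1, Algorithm 1 makes $O\big((1+K_f(\epsilon))L^2\big)$ runs and merges, and

$$F(\hat h)\le \mathrm{OPT}+16\epsilon .$$

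**Remark.** The rounding keeps the passive curve at $n=O(1/\epsilon+kL^2)$ vertices. A merge in Step 3 therefore sends two histograms with $O(n)$ bins. The output uses one lookup table of size $O(n^2)$ per trained model. None of these quantities depends on the number of examples.

**Novelty of Analysis.** The excess risk is bounded by the gain that a run reports on its frozen loss. The difficulty is to turn this gain into a decrease of the X-risk. Each part of the gain comes with an interval, running from a tangent point to a newly found point.

- If the interval is far from hollow, a maximal inequality for $\mu$ converts the gain into progress.
- If it is hollow and significant, it contains a pin, and the gain is negligible.
- In the remaining case, a run can report a gain and make no progress. We show that these gains telescope over time and are paid for by the curvature of a single convex curve.

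### 3.3 Lower bounds

**Theorem 3.4.** Let $f$ satisfy Assumption 3.1 and let $K=K_f(\epsilon)\ge1$. There are $P,Q,\mathcal H$ and a valid solver such that every algorithm making at most $K/4$ runs has

$$F(\hat h)\ge\mathrm{OPT}+\epsilon/8 .$$

This holds for every outcome of the algorithm's randomness, even if it knows $P,Q$ and $\mathcal H$.

**Remark.** Let $T_f(\epsilon)$ be the least number of runs that guarantees excess risk $\epsilon$ on all instances. The two theorems give

$$\tfrac14K_f(9\epsilon)\ \le\ T_f(\epsilon)\ \le\ O\big((1+K_f(\epsilon/16))L^2\big),$$

with $L$ evaluated at $\epsilon/16$. Since the lower bound applies to an algorithm that knows the instance, having to search for the right losses costs only logarithmic factors in the worst case.

The logarithmic factor cannot be removed entirely, at least for deterministic algorithms.

**Theorem 3.5.** For partial AUC with $f(u)=\min(u,1/4)$, we have $K_f(\epsilon)\le4$. Nevertheless, every deterministic algorithm that guarantees excess risk $\epsilon$ needs $\Omega\big(\log(1/\epsilon)/\log\log(1/\epsilon)\big)$ runs.

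## 4 Applications

The theorems reduce the analysis of a particular X-risk to a calculation with $f$.

**Corollary 4.1.** The following hold with absolute constants.

- **(a)** Every $f$ has $K_f(\epsilon)=O((L/\epsilon)^{1/3})$.
- **(b)** For the average miss rate at the rates $j/(m+1)$, $j=1,\dots,m$, we have $1+K_f(\epsilon)=\Theta(1+\min\{m,(m\epsilon)^{-1/2}\})$.
- **(c)** If $f$ is 1-Lipschitz, then $K_f(\epsilon)=O(\epsilon^{-1/4})$.
- **(d)** If both $f$ and $f'$ are 1-Lipschitz, then $K_f(\epsilon)=O(\epsilon^{-1/6})$.
- **(e)** If $f$ is 1-Lipschitz and $f'\ge1/\kappa$, then $K_f(\epsilon)=O(\min\{\sqrt\kappa,\epsilon^{-1/4}\})$.
- **(f)** If $f$ is 1-Lipschitz and either concave or convex, then $K_f(\epsilon)=O(\log(1/\epsilon))$. For $f(u)=\min(u,\alpha)$, we have $K_f(\epsilon)\le4$.

In each of (c)–(e), some $f$, depending on $\epsilon$, has $1+K_f(\epsilon)$ of the stated order.

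**Smooth outer functions.** Part (d) has the conditions placed on $f$ in the analysis of FeDXL2. Under those conditions alone, polynomially many runs are necessary. The partial AUC objectives that motivate FeDXL2 fall under part (f) after rescaling, and need only polylogarithmically many.

**Discretized AUC.** The criterion in part (b) is a quadrature rule for one minus the AUC, and it can be much harder than the integral it approximates. Its cost rises with $m$ until $m\approx\epsilon^{-1/3}$ and then falls. At the peak it matches part (a) up to logarithms.

## 5 Conclusion

Freezing the passive part turns a federated X-risk into a sequence of ERM problems. Up to logarithmic factors, the necessary length of this sequence is the hollowness number of the outer function. After a few operating points are pinned, the active–passive losses attain this length, so they are nearly optimal among all per-example losses.

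## 6 Limitations and Potential Negative Societal Impacts

The results concern a reduction. Each run must solve a possibly nonconvex ERM problem nearly globally, and we do not bound the averaging rounds inside it. The output combines several models, and the lower bounds use constructed model classes.

A gap of $L^2$ remains, and we have not optimized logarithms for particular outer functions. We do not treat sample complexity or vector-valued inner functions such as average precision, and we report no experiments. The shared histograms carry no formal privacy guarantee.

## A Notations

| Symbol | Meaning |
|---|---|
| $\phi_t$ | Passive curve before run $t$ of Step 3, extended by zero beyond $1$ |
| $\Delta_t$ | The decrease $\phi_t-\phi_{t+1}\ge0$ |
| $E_t$ | $\int\phi_t\,d\mu-\mathrm{OPT}$ |
| $e(s)$ | Infimum of $v+su$ over points $(u,v)$ of tests of models in $\mathcal H$ |
| $\bar\phi(u)$ | The envelope $\sup_{s\ge0}(e(s)-su)$ |

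## B Analysis of FreezeX

We begin with three facts.

1. For fixed $\xi$, the event $\{W_h(\cdot,\xi)\le u\}$ is a test of $h$. Its point, averaged over $\xi$, is $(u,\phi_h(u))$. Hence $\phi_h\ge\bar\phi$ for all $h\in\mathcal H$.
2. Every stored point lies on or above the convex function $\bar\phi$, so $\phi_t\ge\bar\phi$.
3. Both $\phi_t$ and $\bar\phi$ are convex and nonincreasing, with values in $[0,1]$. Their slopes on $[\tau,1]$ therefore lie in $[-1/\tau,0]$, and the difference of any two of them is $(1/\tau)$-Lipschitz there.

### B.1 Analysis of the pins

**Lemma B.1.** The set $\mathcal C$ exists. If a closed interval $I\subseteq[0,1]$ meets $U$ and contains no pin, then $\operatorname{dist}(I,c)>|I|$ for every $c\in\mathcal C$.

*Proof.* We use the classical greedy piercing of intervals. Among the $k$-hollow $\epsilon$-significant intervals, let $c_1$ be the infimum of the right endpoints. Every such interval with left endpoint at most $c_1$ contains $c_1$. Remove these intervals and repeat.

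Suppose this produces $k$ points. Choose an interval that remains at stage $k$. Going backward, choose at each stage $j$ a remaining interval that ends before the previously chosen one begins. This is possible because that interval begins after $c_j$. We obtain $k>K_f(\epsilon)$ disjoint intervals, a contradiction. So $k-1$ points suffice, and we add $0$ and $1$.

For the second claim, $\tau$ is a pin, so $I\subseteq(\tau,1]$ and hence $c\notin I$. Let $R=\operatorname{dist}(I,c)+|I|$. Every point of $U$ is farther than $\eta$ from $c$, because either $c$ is a pin or $c<\tau$. Thus $R>\eta$, and $2^i\eta\in(R/2,R]$ for some $i\ge0$. If $\operatorname{dist}(I,c)\le|I|$, then $\operatorname{dist}(I,c)\le R/2$, so one of $c\pm2^i\eta$ lies in $I$. That point would be a pin. ∎

**Lemma B.2.** For any $c\in[\tau,1]$, at most $2L+1$ runs find two points whose chord has height at most $\bar\phi(c)+2\delta$ at $c$.

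*Proof.* A run with $\ell_+(a)=\mathbb I[a<0]$ and $\ell_-(b)=s\,\mathbb I[b\ge0]$ yields a point with $v+su\le e(s)+\delta$. We maintain slopes $s_-<s_+$ and corresponding points of this kind with $u_-\ge c\ge u_+$.

Start with $s_-=0$ and the point $(1,0)$. Take $s_+=2/\tau$; its point satisfies $s_+u_+\le1+\delta$, so $u_+\le\tau$. Then repeatedly query the midpoint of the two slopes and replace the appropriate end. After $2L$ steps, $s_+-s_-\le\delta$.

Since $e$ is 1-Lipschitz, both points now satisfy $v+s_-u\le e(s_-)+2\delta$. Their chord therefore has height at most $e(s_-)-s_-c+2\delta\le\bar\phi(c)+2\delta$ at $c$. ∎

Consequently, throughout Step 3,

$$0\le\phi_t(c)-\bar\phi(c)\le2\delta\qquad\text{for all }c\in\Pi. \tag{5}$$

### B.2 Analysis of one frozen run

For $u\in U$, let $(u',v')$ be the rounded point of the test $\{h_t\ge s_t(u)\}$. Its *gain* is its depth below the tangent at $u$:

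$$g_t(u)=\big(\phi_t(u)-s_t(u)(u'-u)-v'\big)_+ .$$

We have $g_t(u)\le\phi_t(u)+s_t(u)u\le\phi_t(0)\le1$.

**Lemma B.3.** We have $E_t\le\int_Ug_t\,d\mu+5\epsilon$. Moreover,

$$\Delta_t\big((1-\lambda)u+\lambda u'\big)\ge\lambda\,g_t(u)\qquad\text{for all }u\in U,\ \lambda\in[0,1]. \tag{6}$$

*Proof.* Fix $h\in\mathcal H$. The function $s_t$ takes finitely many values. For each value $s$ whose level set in $U$ has positive mass, draw $u_s$ from $\mu$ conditioned on that level set. Draw one uniform $\xi$ independently.

The tests $\{W_h(\cdot,\xi)\le u_s\}$ shrink as $s$ grows. They therefore equal the tests $\{\psi\circ h\ge s\}$ for some nondecreasing $\psi$. By fact 1, the expected frozen loss of $\psi\circ h$ is $\int_U(\phi_h(u)+s_t(u)u)\,d\mu$. The infimum of the frozen loss over $\mathcal H$ is no larger.

Allowing for the tolerance and the rounding, we obtain

$$\int_U\big(v'+s_t(u)u'\big)\,d\mu\le\int_U\big(\phi_h(u)+s_t(u)u\big)\,d\mu+\delta+\epsilon .$$

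It follows that $\int_U(\phi_t-\phi_h)\,d\mu\le\int_Ug_t\,d\mu+2\epsilon$.

The rates in $[0,\tau)$ contribute at most $f(\tau)\le\epsilon$. Every other rate outside $U$ is within $\eta$ of a pin. There, (5) and fact 3 give $\phi_t-\phi_h\le\phi_t-\bar\phi\le2\delta+\eta/\tau\le2\epsilon$. Adding these bounds and optimizing over $h$ proves the first claim.

For (6), let $x=(1-\lambda)u+\lambda u'$. Convexity gives

$$\phi_{t+1}(x)\le(1-\lambda)\phi_t(u)+\lambda v',\qquad \phi_t(x)\ge\phi_t(u)-\lambda s_t(u)(u'-u).$$

Subtract the first inequality from the second and use $\Delta_t\ge0$. ∎

### B.3 Analysis of a block of runs

**Lemma B.4.** Consider $B$ consecutive runs of Step 3, and let $D$ be the total decrease of $E_t$ over them. Then

$$\sum_t\int_Ug_t\,d\mu\ \le\ 2B\epsilon+13kLD+96kL\epsilon .$$

*Proof.* For each pair $(t,u)$, let $I$ be the closed interval with endpoints $u$ and $u'$, and let $r=|I|/(2k)$. Assign the pair to the first case that applies.

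**Case 1: $|I|\le\eta$, or $I$ contains a pin.** If $|I|\le\eta$, then $u'\ge\tau$, so (6) and fact 3 give

$$g_t(u)\le\Delta_t(u')\le\Delta_t(u)+\epsilon .$$

If $I$ contains a pin $c$, then $\Delta_t(c)\le2\delta$ by (5). Apply (6) with $\lambda=|c-u|/|I|\ge\eta$ to get $g_t(u)\le2\delta/\eta=\epsilon$. This case contributes at most $B\epsilon+D$ in total.

**Case 2: $A(I)\ge r\mu(I)$.** By (6), $\Delta_t\ge g_t(u)\,d_I/|I|$ on $I$. Hence

$$g_t(u)\,\mu(I)\le2k\int_I\Delta_t\,d\mu .$$

We now use the covering argument behind the one-dimensional Hardy–Littlewood maximal inequality. Fix $t$ and $y>0$. The rates in this case with $g_t(u)>y$ are covered by nondegenerate intervals satisfying $\mu(I)\le(2k/y)\int_I\Delta_t\,d\mu$.

Any union of nondegenerate intervals is the union of countably many of them. Any finite subfamily can be thinned, without changing its union, until no point is covered more than twice. These rates therefore have mass at most $(4k/y)\int\Delta_t\,d\mu$.

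Integrate this bound over $y\in[\epsilon,1]$, and use the bound one for $y<\epsilon$. Run $t$ contributes at most $\epsilon+4k\ln(1/\epsilon)\int\Delta_t\,d\mu$. This case contributes at most $B\epsilon+4kLD$ in total.

**Case 3: all remaining pairs.** Here $|I|>\eta$, the interval contains no pin, and $A(I)<r\mu(I)$.

*We first show that $I$ has small mass.* Extend $I$ by $r$ at each end to obtain $I^+$. By Lemma B.1, $I^+$ lies in $(0,1)$ and misses $\mathcal C$. The same lemma with $c=0$ gives $|I|<\min I\le u$. Now

$$d_{I^+}=d_I+\min\{d_{I^+},r\},\qquad \int\min\{d_{I^+},r\}\,d\mu\ge r\mu(I)>A(I).$$

Since $r\le|I^+|/(2k)$, the interval $I^+$ is $k$-hollow. It misses $\mathcal C$, so it is not $\epsilon$-significant. Thus

$$r\mu(I)\le A(I^+)<\epsilon\max I^+\le3\epsilon u,$$

which gives $|I|\,\mu(I)\le6k\epsilon u$.

*Next we bound the gain by a quantity that telescopes.* Choose $w=2^{i-1}\eta$, with $i\ge0$, such that $|I|/4<w\le|I|/2$. There are at most $L$ possible values of $w$. The rate $u$ belongs to

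$$G_w=\Big\{u\in[2w,1]:\ w\min\big(\mu[u-w,u],\ \mu[u,u+w]\big)\le3k\epsilon u\Big\},$$

a set that does not depend on $t$. By (6) with $\lambda=w/|I|$,

$$g_t(u)\le4\big(\Delta_t(u-w)+\Delta_t(u+w)\big).$$

Let $\phi$ and $\phi^{\rm end}$ be the passive curves at the start and end of the block, and put $\Delta=\phi-\phi^{\rm end}$. Summing over $t$, this case contributes at most

$$4\sum_w\int_{G_w}\big(\Delta(u-w)+\Delta(u+w)\big)\,d\mu(u). \tag{7}$$

*Finally we charge (7) to the curvature of $\phi$.* Write $\phi(u)=\int(x-u)_+\,d\nu(x)$, where $\nu\ge0$ records the jumps of $\phi'$ on $(0,1]$. Then $\int x\,d\nu=\phi(0)\le1$. Convexity of $\phi^{\rm end}$ gives

$$
\begin{aligned}
\Delta(u-w)+\Delta(u+w)&\le2\Delta(u)+\phi(u-w)+\phi(u+w)-2\phi(u)\\
&=2\Delta(u)+\int(w-|x-u|)_+\,d\nu(x).
\end{aligned} \tag{8}
$$

Fix $x$ and consider $u\in G_w\cap(x-w,x+w)$. Since $w\le u/2$, we have $u<2x$. So $[u,u+w]$ or $[u-w,u]$ has mass at most $\beta=6k\epsilon x/w$.

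Split $(x-w,x+w)$ into two halves. Within one half, the interval $[u,u+w]$ covers everything from $u$ to the right. Hence the rates in that half with $\mu[u,u+w]\le\beta$ have total mass at most $\beta$, as one sees by letting $u$ approach their infimum. The same holds for intervals extending to the left. Therefore

$$\mu\big(G_w\cap(x-w,x+w)\big)\le4\beta=24k\epsilon x/w .$$

Integrating (8) over $G_w$ now gives at most $2D+24k\epsilon\int x\,d\nu\le2D+24k\epsilon$. So (7) is at most $8LD+96kL\epsilon$.

Adding the three cases and using $1+4kL+8L\le13kL$ completes the proof. ∎

### B.4 Assembly of the final scorer

We use the Neyman–Pearson lemma in the following form. Given a finite partition, the scorer that sorts its cells by likelihood ratio $P/Q$ has a convex miss-rate curve. At every false positive rate, this curve is at most the miss rate of any randomized decision rule based on the partition.

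**Lemma B.5.** If the final passive curve $\phi$ has $n$ vertices, one can construct $\hat h$ with $\phi_{\hat h}\le\phi$ using one merge of $O(n^2)$ counts per trained model.

*Proof.* Each vertex $(u_i,v_i)$ comes from a test with false positive rate $u_i$ and miss rate at most $v_i$. Start with a constant scorer and process the trained models one at a time.

For the next model, partition the data by the current score and by the outcomes of that model's vertex tests. These tests are nested, so they have at most $n+1$ joint outcomes. Sort the cells by likelihood ratio. The new curve is convex, lies on or below the old one, and is at most $v_i$ at $u_i$ for that model's vertices.

For each $i\le n$, mark one cell of positive $Q$-mass whose closed range of false positive rates contains $u_i$. Fuse every maximal sequence of consecutive unmarked cells. This preserves convexity and the values at all $u_i$, and leaves at most $2n+1$ score levels.

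After the last model, the curve is convex and is at most $v_i$ at every $u_i$. It therefore lies on or below $\phi$. ∎

### B.5 Analysis of Theorem 3.3

*Proof.* Divide Step 3 into $L$ blocks of $B=13kL$ runs. Let $E$ and $E'$ be the values of $E_t$ at the start and end of a block. Since $E_t$ is nonincreasing, Lemmas B.3 and B.4 give

$$BE'\le7B\epsilon+B(E-E')+96kL\epsilon .$$

As $96kL\le8B$, this implies $E'-15\epsilon\le\frac12(E-15\epsilon)$. Initially $E_0\le1$, so the final value is at most $15\epsilon+2^{-L}\le16\epsilon$. Lemma B.5 then gives $F(\hat h)\le\mathrm{OPT}+16\epsilon$.

Step 2 uses $O(kL)\cdot(2L+1)$ runs, and Step 3 uses $13kL^2$. Each run is followed by one merge, and Step 4 adds one more per model. ∎

## C Analysis of the Lower Bounds

### C.1 Analysis of Theorem 3.4

*Proof.* Let $I_j=[a_j,b_j]$, $j=1,\dots,K$, be disjoint, $K$-hollow and $\epsilon$-significant, with midpoints $c_j$. Put

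$$\sigma_j=\frac{\epsilon}{2K\,A(I_j)}\le\frac1{2Kb_j}.$$

**Data.** An example is a pair $(x,\omega)$. The variable $\omega$ is uniform on $\{1,\dots,K\}$ and independent of $x$ and of the label. Under $Q$, $x$ is uniform on $[0,1]$. Under $P$, it has the nonincreasing density $\sum_j2\sigma_j\mathbb I[x<c_j]$. This density has mass at most one, and the remaining mass is placed at $x=0$.

**Class.** Partition $[0,1]$ at all the points $a_j,b_j$, and make $\{0\}$ a separate cell. Let $Z_j$ be the cell containing $x$ when $I_j$ is also split at $c_j$. The class $\mathcal H$ consists of all functions of a single $Z_j$, together with all functions of $(\omega,Z_\omega)$. It satisfies Assumption 3.1.

**Solver.** For any losses, the risk of $\psi(\omega,Z_\omega)$ is the average over $j$ of the risks of $\psi(j,Z_j)$. So the solver can always return a function of a single $Z_j$.

**The algorithm's risk.** Let $\phi^\circ$ be the Neyman–Pearson curve of the unsplit partition. Splitting $I_j$ raises the likelihood ratio by $\sigma_j$ on its left half and lowers it by $\sigma_j$ on its right half. The ratios remain nonincreasing from left to right, so the split lowers the curve by exactly $\sigma_jd_{I_j}$.

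After $T$ runs, the output depends on a partition with at most $T$ splits. Since $\sigma_jA(I_j)=\epsilon/(2K)$,

$$F(\hat h)\ge\int\phi^\circ d\mu-\frac{T\epsilon}{2K}.$$

**A better member of the class.** Order the unsplit cells from left to right. Within $I_j$, put first the left-half examples with $\omega=j$, then all examples with $\omega\ne j$, and last the right-half examples with $\omega=j$. This scorer $h^*$ is a function of $(\omega,Z_\omega)$.

The first and last groups in $I_j$ each have $Q$-mass $|I_j|/(2K)$. Therefore

$$\phi_{h^*}=\phi^\circ-\sum_j\sigma_j\min\Big\{d_{I_j},\frac{|I_j|}{2K}\Big\}.$$

By (2), $F(h^*)\le\int\phi^\circ d\mu-\epsilon/4$. For $T\le K/4$, the excess risk is at least $\epsilon/8$. ∎

**Remark.** If $\omega$ is a private coin of a randomized scorer, the averaging argument also applies to losses that depend arbitrarily on the example. For classes that allow such scorers, the bound therefore covers reweighting schemes such as boosting.

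### C.2 Analysis of Theorem 3.5

*Proof.* The bound on $K_f$ is Corollary 4.1(f). Let $x$ be uniform on $[0,1]$ under $Q$ and uniform on $[0,1/2]$ under $P$. Let $\omega$ be an independent uniform coordinate in $[0,1]$.

For $y\in[1/2,1]$, define the feature $Z_{\theta,y}$ to equal $\mathbb I[x\le y]$ when $\omega\le\theta$, and to be blank otherwise. The class will consist of all functions of one feature from a finite list.

Fix a pair of losses. The best risk based on $Z_{\theta,y}$ improves on the best constant by $\theta G(y)$, for some function $G\ge0$. This function is nonincreasing. Indeed, for $y'>y$, randomly changing zeros of $\mathbb I[x\le y]$ to ones reproduces the law of $\mathbb I[x\le y']$ under both labels.

Suppose the algorithm makes $T\ge1$ runs, and set $q=\lceil T\log_2(1/\epsilon)\rceil$. An adversary maintains an interval $[a,b]$, initially $[1/2,1]$. At run $i$, with $c=(a+b)/2$, it acts as follows.

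- If $G(c)\le\epsilon G(a)$, it lists $Z_{\epsilon,a}$ and keeps $[c,b]$.
- Otherwise it divides $[a,c]$ into $q$ equal parts. Since $G(c)>2^{-q/T}G(a)$, some part $[a',b']$ has $G(b')\ge2^{-1/T}G(a')$. It lists $Z_{\theta_i,b'}$ with $\theta_i=2^{-(i-1)/T}$ and keeps $[a',b']$.

It answers with an approximate minimizer over the features listed so far. After the last run, it lists $Z_{1/2,a}$.

Every feature listed after run $i$ has $\theta\le2^{-i/T}$ and has $y$ in the interval kept at run $i$. In both cases, such a feature is no better for run $i$ than the feature listed at that run. All answers are therefore valid for the final class.

Let $[a,b]$ be the final interval. The feature $Z_{1/2,a}$ gives miss rate $1-u/a$ for $u\le1/4$. On the event $\{\omega>\epsilon\}$, the returned scores depend only on $(\omega,\max(x,b))$, whose likelihood ratio is at most $1/b$. Hence $\phi_{\hat h}(u)\ge1-\epsilon-u/b$, and

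$$F(\hat h)-\mathrm{OPT}\ge\frac{1/a-1/b}{32}-\frac\epsilon4\ge\frac{b-a}{32}-\frac\epsilon4 .$$

Since $b-a\ge\frac12(2q)^{-T}$, excess risk $\epsilon$ requires $(2q)^T\ge1/(80\epsilon)$. This gives the stated bound on $T$. ∎

## D Analysis of Corollary 4.1

*Proof.* Consider $k$ disjoint intervals that are $k$-hollow and $\epsilon$-significant. By (2), each such interval $I=[a,b]$ satisfies

$$\epsilon b\le A(I)\le|I|\,\mu(I)/k. \tag{9}$$

**(a)** For $k\ge2$, (9) rules out intervals inside $[0,\tau)$. At most one interval contains $\tau$, so at least $k-1$ lie in $(\tau,1]$. For these, $\sum|I|/b\le\ln(1/\tau)$ and $\sum\mu(I)\le1$. Cauchy–Schwarz and (9) give $(k-1)\sqrt{k\epsilon}\le\sqrt{\ln(1/\tau)}$.

**(b)** Here $\mu$ has mass $1/m$ at each point $j/(m+1)$. If $|I|\ge4/(m+1)$, the middle half of $I$ holds at least a fifth of $\mu(I)$. Then $A(I)\ge|I|\mu(I)/20$, so $k\le20$.

For $k>20$ we therefore have $|I|<4/(m+1)$ and $\mu(I)\le4/m$. Each interval contains an atom, so $k\le m$ and the rightmost interval has $b\ge k/(m+1)$. Now (9) gives $k\le4(m\epsilon)^{-1/2}$.

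Conversely, let $1\le k\le\min\{m,(8m\epsilon)^{-1/2}\}$. For each of the first $k$ atoms, take an interval of length $1/(2(m+1))$ that starts $|I|/(2k)$ to the left of the atom. Cutting its tent loses nothing. Its tent mass is $1/(4km(m+1))$ and its right endpoint is at most $2k/(m+1)$, so it is $\epsilon$-significant.

**Upper bounds in (c)–(e).** If $f'\le y$ on $I$, then $A(I)\ge\mu(I)^2/(4y)$, because the tent mass is smallest when the mass is packed against the two endpoints. Together with (9), this gives

$$A(I)\le4y\,|I|^2/k^2. \tag{10}$$

Suppose every interval satisfies $A(I)\le C(|I|/k)^p$ for some $p\ge2$. Significance gives $|I|\,b^{-1/p}\ge k(\epsilon/C)^{1/p}$. Disjointness gives $\sum|I|\,b^{-1/p}\le\int_0^1u^{-1/p}du\le2$. Hence

$$k^2\le2(C/\epsilon)^{1/p}. \tag{11}$$

Part (c) follows from (10) and (11) with $p=2$.

For (d), let $y=\max_If'>0$. Then $f'\ge y/2$ on a subinterval of length $l=\min\{y,|I|\}/2$, so $A(I)\ge yl^2/8$. By (10), $l<6|I|/k$. For $k\ge12$ this forces $y<12|I|/k$, and so $A(I)\le48(|I|/k)^3$. Apply (11) with $p=3$.

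For (e), combine (10) with $A(I)\ge\frac14|I|^2\inf_If'$ to get

$$\sup_If'\ge\frac{k^2}{16}\inf_If'. \tag{12}$$

Thus $k\le4\sqrt\kappa$. The other bound is part (c).

**Matching examples for (c)–(e).** Take $k$ disjoint intervals of length $1/(2k)$, so that the cutting height is $r=1/(4k^2)$.

- For (c), let $f'=1$ on the initial segment of length $r$ of each interval, and $f'=0$ elsewhere. Cutting loses nothing, and $A(I)=r^2/2=1/(32k^4)$.
- For (d), put a triangle with slopes $\pm1$ on each of these segments instead. Again cutting loses nothing, and $A(I)=r^3/8=1/(512k^6)$.
- For (e), use the example for (c) with $f'=1/\kappa$ elsewhere. If $k^2\le\kappa/2$, cutting loses at most $|I|^2/(4\kappa)\le r^2/2$ and keeps at least $r^2/2$.

In each case the intervals are $k$-hollow, and they are $\epsilon$-significant once $A(I)\ge\epsilon$. Taking the largest admissible $k$ gives the stated orders.

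**(f)** Let $k\ge6$. By (12), $f'$ varies by a factor of at least two on each interval. By (9) and (10), its supremum there lies in $[\epsilon,1]$. Since $f'$ is monotone, there are at most $1+\log_2(1/\epsilon)$ such disjoint intervals.

For $f(u)=\min(u,\alpha)$ and $k\ge5$, significance and (12) force every interval to contain $\alpha$. No two can then be disjoint, so $K_f(\epsilon)\le4$. ∎
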